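# Existence Results for Set-Valued Vector Quasiequilibrium Problems under Localized Acyclicity Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the set-valued vector quasiequilibrium problem of Sach and Tuan in locally convex Hausdorff spaces. Their first existence theorem requires the solution set of an auxiliary problem to be nonempty and acyclic at every point of the domain. Keeping their compactness and continuity assumptions, we show that if the constraint sets are convex, then this is needed only at feasible points. Even there, acyclicity in degree $j$ may fail on a set of finite dimension $k$, provided that the constraint sets over its closure have dimension greater than $k+j+1$. The bound is sharp, and convexity cannot be weakened to star-shapedness. These facts follow from a theorem that also covers nonconvex constraints and contains the first theorem of Sach and Tuan. The same method extends their second theorem.

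**Keywords** Vector quasiequilibrium problems · Set-valued maps · Existence theorems · Acyclic sets · Essential maps

## 1 Introduction

Let $E$ and $K$ be nonempty convex subsets of real locally convex Hausdorff spaces $Z$ and $X$, and let $Y$ be a topological vector space. Consider set-valued maps $A:E\times K\to2^K$, $B:E\times K\to2^E$ and $F,C:E\times K\times K\to2^Y$, and a relation $\alpha\subset2^Y\times2^Y$. We write $\alpha(a,b)$ for $(a,b)\in\alpha$. The points of
$$M=\{(z,x)\in E\times K:\ z\in B(z,x),\ x\in A(z,x)\}$$
are called *feasible*. Sach and Tuan (Ref. [1]) studied the following problem.

**Problem $(\mathrm P_\alpha)$:** Find $(z_0,x_0)\in M$ such that
$$\alpha(F(z_0,x_0,\eta),C(z_0,x_0,\eta)),\quad\forall\eta\in A(z_0,x_0).$$

Freezing the parameter and the constraint set at a point $(z,x)$ gives an auxiliary problem, with solution set
$$S(z,x)=\{y\in A(z,x):\ \alpha(F(z,y,\eta),C(z,y,\eta)),\ \forall\eta\in A(z,x)\}.$$
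In its basic form, Theorem 3.1 of Ref. [1] assumes that $A$ is compact and continuous with closed values, that $B$ is a compact acyclic map, and that the relation holds on a closed set of triples $(z,y,\eta)$. It gives a solution if $S(z,x)$ is nonempty and acyclic at *every* point of $E\times K$. Global requirements of this kind go back to Debreu (Ref. [2]) and appear also in Refs. [3, 4]. They come from the Eilenberg–Montgomery theorem (Ref. [5]), which needs a map defined on the whole domain.

Under convexity assumptions on the relation, the situation is better. Theorem 4.1 of Ref. [1] imposes its convexity condition only on $M$, as do the results of Ref. [6]. See also Refs. [7, 8] for lower semicontinuous constraints. The proofs join selections by convex combinations, which do not stay inside acyclic sets. Nor can one apply the Eilenberg–Montgomery theorem to the map equal to $S$ on $M$ and to $A$ elsewhere, since it need not be upper semicontinuous.

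In this paper we localize the acyclicity assumption. Keep the other assumptions of the first theorem of Ref. [1], and let $A$ have convex values. Denote by $\Sigma_j$ the set of *feasible* points at which $S$ has nonzero reduced cohomology in degree $j$, where degree $-1$ records emptiness. We prove that a solution exists if, for each nonempty $\Sigma_j$,
$$\operatorname{rd}\Sigma_j+j+1<\dim A(z,x),\quad\forall(z,x)\in\operatorname{cl}\Sigma_j. \tag{1}$$
Here $\operatorname{rd}\Sigma_j$ is the supremum of the dimensions of the compact subsets of $\Sigma_j$. Thus neither acyclicity nor nonemptiness of $S$ is needed at infeasible points. If the constraint sets over $M$ are infinite-dimensional, then any finite-dimensional set of feasible points may be disregarded as well. Examples show that equality cannot be allowed in (1), and that neither the convexity of the values of $A$ nor its lower semicontinuity can be dropped.

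Theorem 3.1 below is a more general statement, in which a possibly nonconvex $A$ is enclosed in a suitable convex-valued map. It contains Theorem 3.1 of Ref. [1]. Our Theorem 4.1 contains Theorems 3.2 and 4.1 of Ref. [1].

The proof uses two known ideas. The first is that the fixed points of a parametrized family cover the parameter set in a homologically nontrivial way. It originates with Browder and Mas-Colell (Refs. [9, 10]), and its cohomological form is familiar from Mertens (Ref. [11]). The second is Sklyarenko's version of the Vietoris–Begle theorem (Ref. [12]). It underlies the fixed-point theory of maps that are acyclic outside small sets (Refs. [13, 14]). For a map defined on a whole $d$-dimensional ball, the bound $\operatorname{rd}\Sigma_j\le d-j-2$ is known from that theory. To our knowledge, the restriction to the feasible set is new, as is the use of the dimension of the moving constraint in place of that of the domain.

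## 2 Preliminaries

Compact spaces are assumed to be Hausdorff. Set-valued maps may have empty values unless otherwise stated. A map is *closed* if its graph is closed, and *compact* if its range lies in a compact subset of the target. A compact closed map is upper semicontinuous (usc) and has compact values. A map is *continuous* if it is usc and lower semicontinuous (lsc). A map $\Phi$ has *open lower sections* if each set $\{p:y\in\Phi(p)\}$ is open.

A *polytope* is the convex hull of a nonempty finite set. The dimension of a convex set is that of its affine hull. For a nonempty subset $\Sigma$ of a Hausdorff space, $\operatorname{rd}\Sigma$ is the supremum of the covering dimensions of its compact subsets. The Euclidean norm is denoted by $|\cdot|$.

We write $H^j$ for Čech cohomology with rational coefficients and $\widetilde H^j$ for its reduced version. We put $\widetilde H^{-1}(T)=\mathbb Q$ if $T=\emptyset$, and $\widetilde H^{-1}(T)=0$ otherwise. A compact space $T$ is *acyclic* if $\widetilde H^j(T)=0$ for all $j\ge-1$. In particular, acyclic spaces are nonempty. An *acyclic map* is a usc map with compact acyclic values. This agrees with Ref. [1], since the rational Čech homology of a compact space is dual to its cohomology.

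Besides excision, products and the usual spectral sequences, we use the following facts (Refs. [16–18]). In them $T,T'$ are compact, $T_0\subset T$ is closed, and sheaves are sheaves of rational vector spaces.

**(H1)** A continuous map $g:T'\to T$ with acyclic fibers induces isomorphisms $H^*(T,T_0)\to H^*(T',g^{-1}(T_0))$.

**(H2)** If a class in $H^*(T,T_0)$ vanishes on $(T_1,T_1\cap T_0)$, with $T_1$ closed, then it vanishes on $(T_2,T_2\cap T_0)$ for some closed neighborhood $T_2$ of $T_1$.

**(H3)** For every sheaf $\mathcal G$, we have $H^j(T;\mathcal G)=0$ when $j$ exceeds the covering dimension of $T$. If $T\subset\mathbb R^n$ and $n\ge1$, then $H^j(T)=0$ for $j\ge n$.

**(H4)** For continuous $g:T'\to T$, the stalk of $R^jg_*\mathcal G$ at $t$ is $H^j(g^{-1}(t);\mathcal G)$. On a locally compact Hausdorff space, cohomology with compact supports commutes with directed unions of sheaves.

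Let $\Delta$ be a polytope of dimension $m$, with relative boundary $\partial\Delta$, and let $u_\Delta$ generate $H^m(\Delta,\partial\Delta)$. A continuous map $f$ from a compact space $T$ to $\Delta$ is *essential* if
$$f^*u_\Delta\ne0\quad\text{in }H^m(T,f^{-1}(\partial\Delta)).$$
If $f\circ g$ is essential, then so is $f$. By (H1), the converse holds when $g$ has acyclic fibers. The first lemma is classical.

**Lemma 2.1** *Let $f,g:T\to\Delta$ be continuous, with $f$ essential. Then $f(t)=g(t)$ for some $t\in T$.*

*Proof* An essential map has a nonempty domain, so the case $m=0$ is trivial. Let $m\ge1$ and suppose that $f$ and $g$ differ everywhere. By compactness, we can move $g$ slightly toward a relative interior point of $\Delta$ and keep this property. Hence we may assume that $g(T)\cap\partial\Delta=\emptyset$.

Let $r(t)$ be the point where the ray from $g(t)$ through $f(t)$ meets $\partial\Delta$. Then $r$ is continuous and equals $f$ on $f^{-1}(\partial\Delta)$. The linear homotopy gives $f^*u_\Delta=r^*u_\Delta=0$, a contradiction. □

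**Lemma 2.2** *Let $L$ be a nonempty convex subset of a locally convex Hausdorff space, let $T$ be compact, and let $\Lambda\subset L\times T$ be closed. Let $w:T\to L$ and $f:T\to\Delta$ be continuous. Suppose that, for every polytope $\Pi\subset L$, the map*
$$\Lambda_\Pi:=\Lambda\cap(\Pi\times T)\to\Pi\times\Delta,\qquad(v,t)\mapsto(v,f(t)),$$
*is essential. Then $f$ is essential on $T_0=\{t\in T:(w(t),t)\in\Lambda\}$.*

*Proof* Suppose not. By (H2), $f$ is inessential on a closed neighborhood $T_1$ of the closed set $T_0$. There is an open convex neighborhood $V$ of the origin such that
$$(v,t)\in\Lambda,\quad v-w(t)\in V\quad\Longrightarrow\quad t\in\operatorname{int}T_1. \tag{2}$$
Otherwise there would be a net $(v_\nu,t_\nu)\in\Lambda$ with $v_\nu-w(t_\nu)\to0$ and $t_\nu\notin\operatorname{int}T_1$. A cluster point of $(t_\nu)$ would then belong to $T_0\setminus\operatorname{int}T_1=\emptyset$.

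Cover $T$ by finitely many sets $\{t:w(t_i)-w(t)\in V\}$ and take a subordinate partition of unity $(\varphi_i)$. The map $w'(t)=\sum_i\varphi_i(t)w(t_i)$ takes values in a polytope $\Pi\subset L$ and satisfies $w'(t)-w(t)\in V$. The space $\Lambda_\Pi$ is the union of the closed sets
$$\Lambda_1=\{(v,t)\in\Lambda_\Pi:t\in T_1\},\qquad\Lambda_2=\{(v,t)\in\Lambda_\Pi:t\notin\operatorname{int}T_1\}.$$
Put $f_1(v,t)=f(t)$ and $f_2(v,t)=v$ on $\Lambda_\Pi$. The map $f_1$ is inessential on $\Lambda_1$. By (2), $v\ne w'(t)$ on $\Lambda_2$, so $f_2$ is inessential on $\Lambda_2$ by Lemma 2.1.

By excision and the exact sequence of a triple, $f_1^*u_\Delta$ and $f_2^*u_\Pi$ lift to
$$H^*(\Lambda_\Pi,\ \Lambda_1\cup f_1^{-1}(\partial\Delta))\quad\text{and}\quad H^*(\Lambda_\Pi,\ \Lambda_2\cup f_2^{-1}(\partial\Pi)),$$
respectively. Their cup product therefore comes from $H^*(\Lambda_\Pi,\Lambda_\Pi)=0$. But this product is the pullback of a generator of the top cohomology of $(\Pi\times\Delta,\partial(\Pi\times\Delta))$, contrary to the hypothesis. □

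From now on we put $P=E\times K$, and a point $p\in P$ always has coordinates $(z,x)$.

**Lemma 2.3** *Let $B:P\to2^E$ and $q:P\times\Delta\to2^K$ be compact closed maps. Assume that $q$ has nonempty convex values, and that $B(p)$ is acyclic whenever $x\in q(p,c)$ for some $c\in\Delta$. Then*
$$\Omega=\{(p,c)\in P\times\Delta:\ z\in B(p),\ x\in q(p,c)\}$$
*is compact, and its projection to $\Delta$ is essential.*

*Proof* Let $E_0\subset E$ and $K_0\subset K$ be compact sets containing the ranges of $B$ and $q$. Then $\Omega$ is closed in $E_0\times K_0\times\Delta$, hence compact.

Fix a polytope $\Pi\subset E$. Apply Lemma 2.2 with $L=K$, $T=\Pi\times\Delta\times K_0$ and
$$w(z,c,y)=y,\qquad f(z,c,y)=(z,c),\qquad\Lambda=\{(x,(z,c,y)):y\in q(z,x,c)\}.$$
Its hypothesis holds by (H1), because the fibers of the maps in question are values of $q$. We conclude that
$$\Omega_\Pi=\{(z,x,c)\in\Pi\times K_0\times\Delta:\ x\in q(z,x,c)\}$$
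projects essentially to $\Pi\times\Delta$.

Now take $L=E$, $T=K_0\times\Delta\times E_0$, $w(x,c,z')=z'$, $f(x,c,z')=c$ and
$$\Lambda=\{(z,(x,c,z')):\ x\in q(z,x,c),\ z'\in B(z,x)\}.$$
For each polytope $\Pi\subset E$, the projection $\Lambda_\Pi\to\Omega_\Pi$ has acyclic fibers. Hence $\Lambda_\Pi\to\Pi\times\Delta$ is essential, and Lemma 2.2 applies again. This time $T_0$ is $\Omega$, up to the order of the coordinates. □

The next lemma is a variant of Sklyarenko's theorem (Ref. [12]). The intermediate space $\Theta$ allows us to ignore all high degrees.

**Lemma 2.4** *Let $f:\Omega\to\Delta$ be essential, with $\dim\Delta=m$. Let $\Gamma\to\Theta\xrightarrow{h}\Omega$ be continuous maps of compact spaces, with composite $g$. Assume that, for some $n\ge1$:*

(i) *$H^j(h^{-1}(\omega))=0$ for all $\omega\in\Omega$ and $j\ge n$.*

(ii) *For $-1\le j<n$, each compact subset $T$ of $\Omega_j=\{\omega:\widetilde H^j(g^{-1}(\omega))\ne0\}$ satisfies $H^{m-j-1}(T;\mathcal G)=0$ for every sheaf $\mathcal G$.*

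*Then $f\circ h$ is essential.*

*Proof* Put $U=\Omega\setminus f^{-1}(\partial\Delta)$. It suffices to prove the injectivity of
$$H^m_c(U)\to H^m_c(h^{-1}(U))=\mathbb H^m_c(U;Rh_*\mathbb Q), \tag{3}$$
where $\mathbb H_c$ denotes hypercohomology with compact supports. By (i) and (H4), the cohomology sheaves of $Rh_*\mathbb Q$ vanish in degrees $\ge n$. Truncating the natural morphisms therefore gives, in the derived category,
$$\mathbb Q_\Omega\to Rh_*\mathbb Q\to\mathcal T:=\tau_{\le n-1}Rg_*\mathbb Q .$$
Let $\mathcal C$ be the cone of the composite. Its cohomology sheaf $\mathcal H^j$ is zero unless $-1\le j<n$. In that range its stalk at $\omega$ is $\widetilde H^j(g^{-1}(\omega))$.

Let $s$ be a section of $\mathcal H^j$ over an open set $V\subset U$, and let $V'$ be open with compact closure contained in $V$. The subsheaf generated by $s|_{V'}$ has zero stalks outside the compact set $\operatorname{cl}V'\cap\operatorname{supp}s\subset U\cap\Omega_j$. Taking finite sums, we see that $\mathcal H^j|_U$ is a directed union of sheaves concentrated on compact subsets of $U\cap\Omega_j$. By (ii) and (H4),
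$$H_c^{m-1-j}(U;\mathcal H^j)=0\quad\text{for all }j.$$
The hypercohomology spectral sequence gives $\mathbb H_c^{m-1}(U;\mathcal C)=0$. Thus $H^m_c(U)\to\mathbb H^m_c(U;\mathcal T)$ is injective. Since this map factors through (3), the latter is injective too. □

## 3 First Existence Result

In the rest of the paper, $A$ has nonempty values. We first describe the convex-valued maps that will enclose the constraint.

Let $Q:P\to2^K$ have nonempty convex values, and let $\theta$ be a continuous linear map from $X$ to a Euclidean space. A *$\theta$-selection* of $Q$ is a compact closed map $a:P\to2^K$ with nonempty convex values such that $a(p)\subset Q(p)$ and $\theta(a(p))$ is a single point, for every $p$. The function $\theta\circ a$ is then continuous. We say that $a$ *passes through* $(p_0,y_0)$ if $\theta(a(p_0))=\{\theta y_0\}$.

We call $Q$ *regular* if one of the following holds:

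**(R1)** $Q$ is compact and, for every $\theta$, a $\theta$-selection passes through each point of its graph.

**(R2)** $Q$ is constant and its value is totally bounded.

A compact map satisfying (R2) also satisfies (R1), by means of constant selections.

**Lemma 3.1** *A compact map $Q:P\to2^K$ with nonempty convex values is regular in each of the following cases:*

(a) *$Q$ is continuous and has closed values.*

(b) *$P$ is paracompact and $Q$ has open lower sections.*

(c) *$P$ is paracompact, $Q$ is lsc with closed values, and its range lies in a compact metrizable subset of $K$.*

(d) *$P$ is metrizable, $X$ is finite-dimensional and $Q$ is lsc.*

*Proof* Fix $\theta$ and $y_0\in Q(p_0)$.

In case (a), the map $p\mapsto\theta(Q(p))$ is continuous with compact convex values. By Berge's maximum theorem, the point $s(p)$ of $\theta(Q(p))$ nearest to $\theta y_0$ depends continuously on $p$. Take $a(p)=Q(p)\cap\theta^{-1}(s(p))$.

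In case (b), we use the fact that a map on a paracompact space with nonempty convex values and open lower sections has a continuous selection $h$ (Ref. [19]). Choose a continuous $\varphi:P\to[0,1]$ with $\varphi(p_0)=1$ that vanishes wherever $y_0\notin Q(p)$. Take $a=\varphi y_0+(1-\varphi)h$.

In cases (c) and (d), replace $Q(p_0)$ by $\{y_0\}$. The new map satisfies the same hypotheses. Maps satisfying them have continuous selections, by Michael's theorems: Ref. [20], applied in the completion of $X$, for (c), and Theorem 3.1‴ of Ref. [21] for (d). □

For a regular map $Q$, put
$$M_Q=\{p\in P:\ z\in B(p),\ x\in Q(p)\}.$$
Closures are taken in $P$. We use the following assumption on $B$, which every compact acyclic map satisfies.

**Condition $(\mathrm B_Q)$:** The map $B$ is compact and closed, and $B(p)$ is acyclic whenever $x\in Q(p)$.

Both existence theorems rest on the next result.

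**Proposition 3.1** *Let $Q$ be regular and let $(\mathrm B_Q)$ hold. Let $T$ be compact, $\kappa:T\to K$ continuous, and $S:\operatorname{cl}M_Q\to2^T$ a closed map with $\kappa(S(p))\subset Q(p)$ for all $p\in\operatorname{cl}M_Q$. Put*
$$\Sigma_j=\{p\in M_Q:\widetilde H^j(S(p))\ne0\},\qquad j\ge-1.$$
*Assume that, for each nonempty $\Sigma_j$, the number $\operatorname{rd}\Sigma_j$ is finite and*
$$\operatorname{rd}\Sigma_j+j+1<\dim Q(p),\quad\forall p\in\operatorname{cl}\Sigma_j. \tag{4}$$
*Then $x\in\kappa(S(p))$ for some $p\in M_Q$.*

*Proof* Suppose not. Since $B$ is closed, $z\in B(p)$ on $\operatorname{cl}M_Q$. Hence a point $p\in\operatorname{cl}M_Q$ with $x\in\kappa(S(p))$ would belong to $M_Q$, and so there is no such point.

*Step 1. Separation by finitely many functionals.* We claim that some continuous linear map $\pi:X\to\mathbb R^n$, with $n\ge1$, satisfies
$$|\pi x-\pi\kappa(t)|\ge2,\quad\forall p\in\operatorname{cl}M_Q,\ \forall t\in S(p). \tag{5}$$
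Otherwise there is a net $(p_\nu,t_\nu)$ in the graph of $S$, indexed by the finite sets of continuous linear functionals, such that $x_\nu-\kappa(t_\nu)\to0$ weakly. These differences, together with $0$, lie in a totally bounded set. On such a set the weak and the original topologies agree, because its closure in the completion of $X$ is compact. Thus $x_\nu-\kappa(t_\nu)\to0$.

Since $B$ and $T$ are compact, we may assume that $z_\nu\to z\in E$ and $t_\nu\to t$. Then $p=(z,\kappa(t))$ belongs to $\operatorname{cl}M_Q$ and $t\in S(p)$, which was excluded. This proves (5).

*Step 2. Choice of selections.* Let $J$ be the set of those $j\in\{-1,\dots,n-1\}$ for which $\Sigma_j\ne\emptyset$. For $j\in J$, put
$$r_j=\operatorname{rd}\Sigma_j+j+2.$$
By (4), $\dim Q(p)\ge r_j$ on $\operatorname{cl}\Sigma_j$. We construct a map $\theta$ whose first $n$ components form $\pi$, and $\theta$-selections $a_0,\dots,a_m$ of $Q$, such that the functions $s_i=\theta\circ a_i$ satisfy
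$$\min_i|s_i(p)-\theta\kappa(t)|<1,\quad\forall p\in\operatorname{cl}M_Q,\ \forall t\in S(p), \tag{6}$$
$$\dim\operatorname{co}\{s_0(p),\dots,s_m(p)\}\ge r_j,\quad\forall j\in J,\ \forall p\in\Sigma_j. \tag{7}$$
Adding further selections preserves both properties.

Assume (R1). Then $\operatorname{cl}M_Q$ is compact. For $j\in J$ and $p\in\operatorname{cl}\Sigma_j$, choose $r_j+1$ affinely independent points of $Q(p)$. By the Hahn–Banach theorem, some continuous linear map $\theta_{j,p}$ into a Euclidean space keeps them affinely independent. The $\theta_{j,p}$-selections through these points show that $\dim\theta_{j,p}(Q(p'))\ge r_j$ for all $p'$ in a neighborhood of $p$.

Cover each $\operatorname{cl}\Sigma_j$ by finitely many of these neighborhoods. Let $\theta$ consist of $\pi$ and the corresponding maps $\theta_{j,p}$. Then $\dim\theta(Q(p))\ge r_j$ on $\operatorname{cl}\Sigma_j$. Repeating the covering argument with this fixed $\theta$ gives finitely many $\theta$-selections satisfying (7).

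For $(p,t)$ in the graph of $S$, a $\theta$-selection through $(p,\kappa(t))$ gives the inequality in (6) near $(p,t)$. The graph is compact, so finitely many further selections give (6).

Assume instead (R2), and let $K_1$ be the value of $Q$. For each $j\in J$, choose $r_j+1$ affinely independent points of $K_1$. Extend $\pi$ to a map $\theta$ that keeps each of these families affinely independent. Since $\theta(K_1)$ is bounded, we can add finitely many points of $K_1$ so that the open unit balls about their images cover $\theta(K_1)$. The corresponding constant selections satisfy (6) and (7).

*Step 3. An essential family in $M_Q$.* Let $\Delta$ be the standard $m$-simplex and put
$$q(p,c)=\sum_{i=0}^mc_i\,a_i(p),\qquad(p,c)\in P\times\Delta.$$
The map $q$ is compact and closed, since the $a_i$ are. Its values are nonempty and convex, and $q(p,c)\subset Q(p)$. By Lemma 2.3, the compact set
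$$\Omega=\{(p,c):\ z\in B(p),\ x\in q(p,c)\}\subset M_Q\times\Delta$$
projects essentially to $\Delta$. Moreover,
$$\sum_ic_is_i(p)=\theta x,\quad\forall(p,c)\in\Omega. \tag{8}$$

Let $\sigma(p,c)$ consist of the first $n$ components of $\sum_ic_is_i(p)$, so that $\sigma(p,c)=\pi x$ on $\Omega$. Define the compact spaces
$$\Gamma=\{(p,c,t):\ (p,c)\in\Omega,\ t\in S(p)\},$$
$$\Theta=\{(p,c,c')\in\Omega\times\Delta:\ |\sigma(p,c')-\sigma(p,c)|\ge1\}.$$
For $t\in S(p)$, let $\lambda(p,t)\in\Delta$ have coordinates proportional to
$$\max\{0,\ 1-|s_i(p)-\theta\kappa(t)|\}.$$
By (6), $\lambda$ is well defined and continuous, and $|\sigma(p,\lambda(p,t))-\pi\kappa(t)|<1$. In view of (5), the formula $(p,c,t)\mapsto(p,c,\lambda(p,t))$ defines a continuous map $\Gamma\to\Theta$. It commutes with the projections $g:\Gamma\to\Omega$ and $h:\Theta\to\Omega$.

*Step 4. The contradiction.* We check the hypotheses of Lemma 2.4. The affine map $\sigma(p,\cdot)$ sends the fiber $h^{-1}(p,c)$ onto a compact subset of $\mathbb R^n$, and the preimage of each point of that subset is convex. So (i) follows from (H1) and (H3).

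The fiber $g^{-1}(p,c)$ is $S(p)$, and hence $\Omega_j=\Omega\cap(\Sigma_j\times\Delta)$. In (ii) we need only consider $j\in J$. Let $T'\subset\Omega_j$ be compact. Its projection to $P$ is a compact subset of $\Sigma_j$. By (7) and (8), each fiber of this projection lies in an affine space of dimension at most $m-r_j$. The Leray spectral sequence, with (H3) and (H4), gives $H^i(T';\mathcal G)=0$ for every sheaf $\mathcal G$ and all
$$i>\operatorname{rd}\Sigma_j+m-r_j=m-j-2.$$
This proves (ii).

By Lemma 2.4, the map $(p,c,c')\mapsto c$ is essential on $\Theta$. By Lemma 2.1, $c=c'$ at some point of $\Theta$. This contradicts the definition of $\Theta$. □

We return to Problem $(\mathrm P_\alpha)$. As in Ref. [1], we allow a second relation $\beta$ on $2^Y$ and a second pair of maps $G,D:E\times K\times K\to2^Y$. The basic case is $\beta=\alpha$ and $(G,D)=(F,C)$. Put
$$N_\beta(z,\eta)=\{y\in K:\ \beta(G(z,y,\eta),D(z,y,\eta))\},$$
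$$S_\beta(p)=\{y\in A(p):\ y\in N_\beta(z,\eta),\ \forall\eta\in A(p)\}.$$

**Condition $(\mathrm{PS}_M)$:** If $p\in M$ and $x\in S_\beta(p)$, then $\alpha(F(z,x,\eta),C(z,x,\eta))$ for all $\eta\in A(p)$.

This is automatic in the basic case. It follows from either of the conditions (PS) and (ps) of Ref. [1].

**Theorem 3.1** *Let $Q:P\to2^K$ be regular, and let conditions $(\mathrm B_Q)$ and $(\mathrm{PS}_M)$ hold. Assume that:*

(i) *The restriction of $A$ to $\operatorname{cl}M_Q$ is compact and continuous with closed values, and $A(p)\subset Q(p)$ on this set.*

(ii) *The map $N_\beta$ is closed.*

(iii) *For each $j\ge-1$, the set $\Sigma_j=\{p\in M_Q:\widetilde H^j(S_\beta(p))\ne0\}$ is empty, or $\operatorname{rd}\Sigma_j$ is finite and*
$$\operatorname{rd}\Sigma_j+j+1<\dim Q(p),\quad\forall p\in\operatorname{cl}\Sigma_j.$$

*Then Problem $(\mathrm P_\alpha)$ has a solution.*

*Proof* As in Lemma 3.1 of Ref. [1], the restriction of $S_\beta$ to $\operatorname{cl}M_Q$ is closed. Indeed, let $p_\nu\to p$ in this set and let $y_\nu\in S_\beta(p_\nu)$ converge to $y\in K$. Upper semicontinuity and closedness of the values give $y\in A(p)$. For $\eta\in A(p)$, lower semicontinuity gives, along a subnet, points $\eta_\nu\in A(p_\nu)$ converging to $\eta$. Since $y_\nu\in N_\beta(z_\nu,\eta_\nu)$, we obtain $y\in N_\beta(z,\eta)$ from (ii).

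Let $T\subset K$ be a compact set containing $A(\operatorname{cl}M_Q)$, and let $\kappa$ be its inclusion in $K$. Proposition 3.1 gives $p\in M_Q$ with $x\in S_\beta(p)\subset A(p)$. Thus $p\in M$, and $p$ is a solution by $(\mathrm{PS}_M)$. □

For convex constraints we can take $Q=A$.

**Corollary 3.1** *Let $A$ be compact and continuous with closed convex values. Let $N_\beta$ be closed, and let $(\mathrm B_A)$ and $(\mathrm{PS}_M)$ hold. Suppose that each nonempty set $\Sigma_j=\{p\in M:\widetilde H^j(S_\beta(p))\ne0\}$ has finite $\operatorname{rd}\Sigma_j$ and satisfies* (1). *Then Problem $(\mathrm P_\alpha)$ has a solution. The condition on the sets $\Sigma_j$ holds in each of the following cases:*

(a) *$S_\beta(p)$ is acyclic for every $p\in M$.*

(b) *$A(p)$ is infinite-dimensional for every $p\in M$, and $S_\beta(p)$ is acyclic for all $p\in M\setminus\Sigma$, where $\operatorname{rd}\Sigma<\infty$.*

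*Proof* The map $A$ is regular by Lemma 3.1(a), and $M_A=M$ is closed. Apply Theorem 3.1 with $Q=A$. □

For arbitrary constraints we can take $Q$ constant.

**Corollary 3.2** *Let $A$ be compact and continuous with closed values, and let $B$ be a compact acyclic map. Let $N_\beta$ be closed and let $(\mathrm{PS}_M)$ hold. If $S_\beta(p)$ is acyclic whenever $z\in B(p)$ and $x\in\operatorname{co}A(P)$, then Problem $(\mathrm P_\alpha)$ has a solution.*

*Proof* By local convexity, $\operatorname{co}A(P)$ is totally bounded. Apply Theorem 3.1 with $Q\equiv\operatorname{co}A(P)$. □

**Remark 3.1** Theorem 3.1 of Ref. [1] is the case of Corollary 3.2 in which (PS) holds and $S_\beta$ has acyclic values on all of $P$.

In the following examples $Y=\mathbb R$, $(G,D)=(F,C)$, and $\alpha=\beta$ is the inclusion relation. When $E=\{0\}$, we take $B\equiv\{0\}$ and omit $z$.

**Example 3.1** Let $E=\{0\}$, $K=[-1,1]^3$ and
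$$A(x)=\{(x_1-x_2^2)/2\}\times[-1,1]^2,\qquad f(x)=(x_3-x_2^2)^2+\max\{0,\ x_1-|x_2|\}.$$
Put $F(y,\eta)=\{f(\eta)-f(y)\}$ and $C\equiv[0,\infty)$. Then $S_\beta(x)$ is the set of minimizers of $f$ on $A(x)$.

The feasible points are those with $x_1=-x_2^2$. At these points $S_\beta(x)$ is an arc of a parabola, so Corollary 3.1(a) applies. On the relatively open set $\{x_1>x_2^2\}$, however, $S_\beta(x)$ consists of two disjoint arcs. Hence the acyclicity hypothesis of Theorem 3.1 of Ref. [1] fails for these data.

The convexity hypotheses of Theorems 3.2 and 4.1 of Ref. [1] fail as well. The feasible point $(0,0,1)$ is the midpoint of the points $(0,\pm1,1)$ of its constraint set, and $f$ is strictly smaller at both.

For the remaining examples, let $N:E\to2^K$ be a closed map. Put $C\equiv\{0\}$, and let $F(z,y,\eta)$ equal $\{0\}$ if $y\in N(z)$ and $\{1\}$ otherwise. Then $N_\beta$ is closed and $S_\beta(p)=A(p)\cap N(z)$. The solutions are the feasible points with $x\in N(z)$.

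**Example 3.2** Equality cannot be allowed in (1), for any $d\ge1$ and $-1\le j\le d-1$. Let $\mathbb D^k$ be the closed unit ball of $\mathbb R^k$ and $\mathbb S^{k-1}$ its boundary, with $\mathbb S^{-1}=\emptyset$. Take
$$E=K=\mathbb D^{j+1}\times\mathbb D^{d-j-1},\qquad A\equiv K,\qquad B(z,x)=\{x\},$$
$$N(u,v)=\begin{cases}\{(-u/|u|,0)\},&\text{if }u\ne0,\\ \mathbb S^j\times\{0\},&\text{if }u=0.\end{cases}$$
The set $M$ is the diagonal and $N$ has no fixed point, so there is no solution. The only nonempty exceptional set is $\Sigma_j$, which is homeomorphic to $\mathbb D^{d-j-1}$. Thus
$$\operatorname{rd}\Sigma_j+j+1=d=\dim A(p).$$
Replacing $\mathbb D^{d-j-1}$ by $[-1,1]^{\mathbb N}$ shows that, in Corollary 3.1(b), finite dimension of $\Sigma$ cannot be replaced by any finite codimension, however large.

**Example 3.3** In Corollary 3.1(a), convex values of $A$ cannot be replaced by star-shaped values. Let $E=\{0\}$, $K=\mathbb D^2$, $N\equiv\{(1,0)\}$ and
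$$A(x)=\{y\in K:\ \langle x,y\rangle\le|x|\,|y|\cos|x|\}.$$
Then $A(0)=K$. For $x\ne0$, the set $A(x)$ is the disc minus the open sector of half-angle $|x|$ around the ray through $x$. So $A$ is continuous, its values are compact and star-shaped, and $M=\{0\}$. The set $S_\beta(0)=\{(1,0)\}$ is acyclic, but there is no solution.

**Example 3.4** In Corollary 3.1(a), upper semicontinuity of $A$ is not enough. Let $E=\{0\}$, $K=[-1,1]$ and $N\equiv\{1\}$. Put $A(0)=K$ and $A(x)=\{-x/|x|\}$ for $x\ne0$. Then $A$ is usc with closed convex values, $M=\{0\}$ and $S_\beta(0)=\{1\}$. Again there is no solution.

## 4 Second Existence Result

In this section $A$ need not be usc, even on $M$, and $N_\beta$ need not be closed. We work with the map
$$N'(p)=\{\eta\in K:\ (G(z,x,\eta),D(z,x,\eta))\notin\beta\},$$
which is denoted by $N'_{\bar\beta}$ in Ref. [1]. Hypothesis (ii) below is modeled on the continuous inclusion property of He and Yannelis (Ref. [15]). Here the local maps need only be acyclic, and need only be defined at feasible points.

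**Theorem 4.1** *Let $A$ be compact and regular, let $M$ be closed in $P$, and let conditions $(\mathrm B_A)$ and $(\mathrm{PS}_M)$ hold. Assume that:*

(i) *$x\notin\operatorname{co}N'(p)$ for all $p\in M$.*

(ii) *Each $p\in M$ with $A(p)\cap N'(p)\ne\emptyset$ has an open neighborhood $U$ in $M$ and an acyclic map $\Psi:U\to2^K$ such that*
$$\Psi(p')\subset A(p')\cap\operatorname{co}N'(p'),\quad\forall p'\in U.$$

*Then Problem $(\mathrm P_\alpha)$ has a solution.*

*Proof* The set $M$ is compact. It is nonempty by Lemma 2.3, applied with $\Delta$ a point and $q$ any $\theta$-selection of $A$. By $(\mathrm{PS}_M)$, it suffices to find $p\in M$ with $A(p)\cap N'(p)=\emptyset$. Suppose that there is none.

Cover $M$ by sets $U_1,\dots,U_k$ as in (ii), with maps $\Psi_1,\dots,\Psi_k$. Take a partition of unity $(\varphi_l)$ on $M$ with $\operatorname{supp}\varphi_l\subset U_l$, and put
$$S_l(p)=\begin{cases}\varphi_l(p)\Psi_l(p),&\text{if }p\in U_l,\\ \{0\},&\text{if }p\notin\operatorname{supp}\varphi_l.\end{cases}$$
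The two formulas agree on the overlap of these open sets, so $S_l:M\to2^X$ is usc. Each value is a point or is homeomorphic to a value of $\Psi_l$. By the Künneth formula, $S=S_1\times\dots\times S_k$ is an acyclic map. In particular, $S$ is closed and $T=S(M)\subset X^k$ is compact.

Define $\kappa(t_1,\dots,t_k)=t_1+\dots+t_k$ on $T$. By convexity,
$$\kappa(S(p))\subset A(p)\cap\operatorname{co}N'(p),\quad\forall p\in M.$$
Proposition 3.1 applies with $Q=A$, all the sets $\Sigma_j$ being empty. It gives $p\in M$ with $x\in\operatorname{co}N'(p)$, contrary to (i). □

**Corollary 4.1** *Let $A$ be compact with convex values, let $M$ be closed, and let $(\mathrm B_A)$ and $(\mathrm{PS}_M)$ hold. Assume that $x\notin\operatorname{co}N'(p)$ for all $p\in M$. Then Problem $(\mathrm P_\alpha)$ has a solution in each of the following cases:*

(a) *$P$ is paracompact, and both $A$ and the restriction of $N'$ to $M$ have open lower sections.*

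(b) *$A$ is regular, and the graph of the restriction of $N'$ to $M$ is open in $M\times K$.*

*Proof* We verify hypothesis (ii) of Theorem 4.1. Let $p\in M$ and $\eta\in A(p)\cap N'(p)$.

In case (a), $A$ is regular by Lemma 3.1(b), and we can take $\Psi\equiv\{\eta\}$ near $p$.

In case (b), choose neighborhoods $U$ of $p$ in $M$ and $V$ of $\eta$ in $K$ such that $V\subset N'(p')$ for all $p'\in U$. Let $K_0\subset K$ be a compact set containing $A(P)$. The weak and the original topologies agree on $K_0$, so there is a $\theta$ with
$$\{y\in K_0:\ |\theta y-\theta\eta|<1\}\subset V.$$
A $\theta$-selection of $A$ through $(p,\eta)$ then takes its values in $V$ on a smaller neighborhood of $p$. Its restriction to that neighborhood is the required $\Psi$. □

**Remark 4.1** Case (a) contains Theorem 4.1 of Ref. [1], where $E$ and $K$ are compact and $B$ is acyclic everywhere. Case (b) contains Theorem 3.2 of Ref. [1]. There $A$ is regular by Lemma 3.1(a), the set $M$ is closed, closedness of $N_\beta$ means that $N'$ has an open graph, and diagonal quasiconvexity gives $x\notin\operatorname{co}N'(p)$.

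Open-graph hypotheses as in (b) go back to Shafer and Sonnenschein (Ref. [22]); for lsc constraints, compare Refs. [6–8]. What this section adds is the use of acyclic local maps defined only on $M$, and the fact that $B(p)$ may be empty or fail to be acyclic whenever $x\notin A(p)$. The closedness of $M$ cannot be omitted, by Example 4.1 of Ref. [1].
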